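# Dimension dependence of the gain from optimal design in stationary Gaussian process regression on the cube

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Le Gratiet and Garnier computed the limiting generalization error of Gaussian process regression when a budget of $T$ noisy evaluations is spread at random. We determine how far an optimal choice of sites and replications can reduce this error. The kernel is continuous and stationary with variance at most one, and the noise variance is a fixed constant. The sites lie in a $d$-dimensional cube, over which the error is averaged uniformly.

The main result is that, for large $T$, no design gains more than $(\log T)^{\lfloor d/2\rfloor}$ times a power of $\log\log T$. No assumption is made on the spectrum. In every dimension $d\ge2$, a product of Bessel kernels attains this gain up to a power of $\log\log T$. In dimension one, the gain is bounded by an absolute constant.

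**Keywords:** Gaussian process regression, learning curve, optimal design, lower bound, stationary kernel, effective dimension.

## 2 Introduction

The user of a stochastic simulator has to distribute $T$ runs, each with noise variance $\sigma_\varepsilon^2$, over an input domain. Le Gratiet and Garnier (2012) considered sites drawn from the measure $\mu$ that defines the Integrated Mean Squared Error (IMSE). They proved that, as the budget is spread over more and more sites, the IMSE tends to
$$\mathrm{IMSE}_\infty=\sum_p\frac{\tau\lambda_p}{\tau+\lambda_p},\qquad \tau=\sigma_\varepsilon^2/T,$$
where the $\lambda_p$ are the eigenvalues of the kernel. For one-dimensional Sacks–Ylvisaker kernels, they noted that the resulting rate matches the optimal-design rate of Ritter (1996). Since their formula covers general kernels and dimensions, one may ask whether this optimality is equally general.

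Earlier lower bounds do not settle the question. That of Opper and Vivarelli (1999) concerns the average over designs drawn from $\mu$. In numerical analysis, bounds for all designs are known under specific regularity conditions (Ritter, 1996, 2000). The eigenvalue bound of Plaskota (1996) holds for every kernel, but it allows general linear measurements and is only of order $\tau$ once $\sum_p\sqrt{\lambda_p}<\infty$.

Related quantities have been studied more recently. Avron et al. (2019) treat arbitrary stationary kernels on an interval and relate the effective dimension to the number of samples needed under adversarial noise. Janz, Akhavan and Tsybakov (2026) find the largest effective dimension and information gain over all designs, for spectral densities with prescribed decay. Chardon, Cohen and Daudet (2013) show that boundary samples stabilize least squares for solutions of the Helmholtz equation. Our extremal example builds on their idea.

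The main result of this paper compares $\mathrm{IMSE}_\infty$ with the error of every design in the cube, for uniform $\mu$ and constant noise variance. Over continuous stationary kernels of variance at most one, the largest ratio is
$$\big(\log(1/\tau)\big)^{\lfloor d/2\rfloor+o(1)}\qquad(\tau\to0).$$
In this setting the power of $\tau$ given by the formula of Le Gratiet and Garnier can therefore never be improved. Its logarithmic factors can be improved for some kernels if and only if $d\ge2$.

The paper is organized as follows. Section 3 presents the model and Section 4 the lower bounds. Section 5 gives examples showing their sharpness, and Section 6 applies them to practical sampling strategies. The main theorem is proved in Appendix A.

## 3 Gaussian process regression with an arbitrary design

Let $Q=[-\frac12,\frac12]^d$, let $\mu$ be the uniform measure on $Q$, and let $\|\cdot\|$ be the norm of $L^2(Q)$. The centered Gaussian process $Z$ has a continuous stationary kernel
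$$k(x-x')=\int_{\mathbb R^d}e^{i\omega\cdot(x-x')}\,dS(\omega).$$
We observe it $s_i$ times at $x_i\in Q$, with $\sum_is_i=T$ and independent $\mathcal N(0,\sigma_\varepsilon^2)$ errors. Put $\xi=\sum_i(s_i/T)\delta_{x_i}$. The mean squared error of the Best Linear Unbiased Predictor (BLUP) is
$$\sigma_\xi^2(x)=\min_{a\in L^2(\xi)}\left\{\int\Big|e^{i\omega\cdot x}-\int a(y)e^{i\omega\cdot y}d\xi(y)\Big|^2dS(\omega)+\tau\int|a|^2d\xi\right\},\tag{1}$$
and $\mathrm{IMSE}(\xi)=\int_Q\sigma_\xi^2\,d\mu$. We use (1) as a definition for every probability measure $\xi$ on $Q$ and every finite positive measure $S$, symmetric or not. Functions may be complex valued.

Let $\mathcal H$ consist of the functions $f(x)=\int\varphi(\omega)e^{i\omega\cdot x}dS(\omega)$, with $\|f\|_k=\|\varphi\|_{L^2(S)}$. Solving the quadratic problem (1) shows that $\sigma_\xi^2$ is the diagonal of the reproducing kernel of $\mathcal H$ for the squared norm $\|f\|_k^2+\tau^{-1}\int|f|^2d\xi$. Hence $\mathrm{IMSE}(\xi)$ is the squared Hilbert–Schmidt norm of the embedding $\iota$ of this space into $L^2(Q)$. In particular, $\mathrm{IMSE}(\mu)=\mathrm{IMSE}_\infty$.

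Suppose that $\|\sum_jc_jg_j\|^2\le\beta\sum_j|c_j|^2$ for all finite sequences $(c_j)$. Then $\beta\,\mathrm{IMSE}(\xi)\ge\sum_j\|\iota^*g_j\|^2$. Thus, for any nonzero $f_j\in\mathcal H$,
$$\beta\,\mathrm{IMSE}(\xi)\ge\tau\sum_j\frac{|\langle f_j,g_j\rangle_{L^2(Q)}|^2}{\tau\|f_j\|_k^2+\int|f_j|^2d\xi}.\tag{2}$$

For a Borel set $b$ of frequencies, let $K_b$ be the covariance operator on $L^2(Q)$ with spectral measure $S|_b$. Its effective dimension is
$$\mathcal D(b)=\operatorname{tr}K_b(K_b+\tau)^{-1}.$$
We have $\mathrm{IMSE}_\infty=\tau\mathcal D(\mathbb R^d)$ and $\tau\mathcal D(b)\le S(b)$. The function $\mathcal D$ is monotone. It is also countably subadditive, because $\operatorname{tr}K_b(K_{b'}+\tau)^{-1}\le\mathcal D(b)$ for $b\subset b'$.

Throughout the paper,
$$m=\lfloor d/2\rfloor,\qquad N=\log(1/\tau),\qquad L=\log N.$$
The positive constants $c,C$ depend only on $d$ and may change from line to line.

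## 4 Lower bounds on the learning curve for all designs

**Theorem 1.** *For each $d\ge1$ there are $C_d,\tau_d>0$ with the following property. For every continuous stationary kernel with $k(0)\le1$, every $\tau\le\tau_d$ and every probability measure $\xi$ on $Q$,*
$$\mathrm{IMSE}(\xi)\ \ge\ \frac{1}{(\log(1/\tau))^{\lfloor d/2\rfloor}\,(\log\log(1/\tau))^{C_d}}\ \sum_p\frac{\tau\lambda_p}{\tau+\lambda_p}.$$

We outline the argument here. The complete proof is in Appendix A.

*Sketch of Proof.* We ignore powers of $L$. To a frequency cube $b$ of side $t\le N$ we attach a number $h_b\le\mathcal D(b)$. It counts the significant directions that, after demodulation, behave like polynomials of degree $t$.

Such polynomials can have derivatives of relative size $t^2$. However, stationarity makes differentiation skew-adjoint apart from controlled terms. A triangular truncation argument then gives derivatives of size $t$ in most directions. Testing (2) on these directions shows that $b$ contributes at least $\tau h_b^2/t^d$ to the error of any design.

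Next we prove that $\mathcal D(b)>2^{m+2}tN^m$ forces $h_b\ge t^{m+1}$. This is a finite-precision analogue of Macaulay's principle that a Hilbert function which is small in one degree grows slowly afterwards. Since $2m+2-d\ge1$, each maximal cube with this property contributes at least $c\tau\mathcal D(b)/N^m$. The remaining unit cubes are treated directly. ∎

In dimension one, no logarithm is lost.

**Theorem 2.** *Let $d=1$. There is an absolute constant $c>0$ such that $\mathrm{IMSE}(\xi)\ge c\,\mathrm{IMSE}_\infty$ for every continuous stationary kernel, every $\tau>0$ and every probability measure $\xi$ on $Q$.*

*Proof.* Let $a_x$ be the minimizer in (1). We average the translated predictors by setting
$$w(u)=\int a_{y-u}(y)\mathbf 1_Q(y-u)\,d\xi(y),\qquad \hat w(\omega)=\int w(u)e^{i\omega u}du,\qquad g=1-\hat w.$$
Then $w$ is supported in $[-1,1]$, and Jensen's inequality gives
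$$\int|g|^2dS+\tau\int|w|^2\le\mathrm{IMSE}(\xi).\tag{3}$$

Let $O$ be the open set where the Hardy–Littlewood maximal function of $\hat w$ exceeds $1/2$. It contains $\{|\hat w|>1/2\}$, and $|O|\le C\int|w|^2$. Consider a component $I$ of $O$ containing a point where $|\hat w|>3/4$, and let $\omega_0$ be an endpoint of $I$. Since $\omega_0\notin O$,
$$|\hat w(\omega_0)|\le\tfrac12,\qquad\int\frac{|\hat w(\omega_0+\omega)|}{1+\omega^2}\,d\omega\le C.$$
Fix a smooth $\chi$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. We have $2\pi\hat w=\hat w*\hat\chi$ and $|\hat\chi(z-\omega)|\le Ce^{3|z|}/(1+\omega^2)$. Hence $|g(\omega_0+z)|\le Ce^{3|z|}$ for $z\in\mathbb C$. Cauchy's estimate implies $|I|\ge c$, so $t=\max(1,|I|)\le C|I|$.

By Jensen's formula and $|g(\omega_0)|\ge1/2$, the function $g(\omega_0+\cdot)$ has at most $Ct$ zeros in $|z|<2t$. Let $\mathcal B$ be their Blaschke product for this disc. The quotient $g(\omega_0+\cdot)/\mathcal B$ has no zeros, is bounded by $e^{Ct}$, and has modulus at least $1/2$ at $0$. Harnack's inequality gives
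$$|g(\omega_0+z)|\ge e^{-Ct}|\mathcal B(z)|\qquad(|z|\le t).$$

Consider the $\phi\in L^2(Q)$ for which $\hat\phi(\omega_0+z)$ is divisible by $z^j\mathcal B(z)$ in the disc, where $j=\lceil C't\rceil$. They form a subspace of codimension at most $Ct$. If $C'$ is large, the maximum principle gives
$$|\hat\phi(\omega_0+z)|\le e^t2^{-j}|\mathcal B(z)|\,\|\phi\|\le|g(\omega_0+z)|\,\|\phi\|\qquad(|z|\le t).$$
The trace of $K_I$ on the conjugate subspace is therefore at most $\int_I|g|^2dS$. It follows that
$$\tau\mathcal D(I)\le C\tau|I|+\int_I|g|^2dS.$$
Outside these components $|g|\ge1/4$, so the remaining frequencies have $S$-mass at most $16\int|g|^2dS$. Subadditivity and (3) complete the proof. ∎

## 5 Examples of improved rates of convergence

**Example 1 (Products of Bessel kernels).** For $d\ge2$, consider the stationary kernel
$$k(x)=\prod_{j=1}^mJ_0\Big(\sqrt{x_{2j-1}^2+x_{2j}^2}\Big).\tag{4}$$
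For $d=2$ it is the covariance of the isotropic random plane wave. The next theorem shows that an optimal design gains at least $cN^m/L^{2m}$. The exponent $\lfloor d/2\rfloor$ in Theorem 1 is thus optimal.

**Theorem 3.** *Fix $d\ge2$ and $\sigma_\varepsilon^2>0$. For the kernel (4) and every sufficiently large integer $T$,*
$$\mathrm{IMSE}_\infty\ge c\,\tau\Big(\frac{\log(1/\tau)}{\log\log(1/\tau)}\Big)^{m}.$$
*Moreover, some design with at most $CN^{2m}$ sites and integer replications summing to $T$ satisfies*
$$\mathrm{IMSE}(\xi)\le C\,\tau\,\big(\log\log(1/\tau)\big)^m.$$

*Proof.* For odd $d$ the process does not depend on the last coordinate, so we may assume $d=2m$. In the plane, the addition formula reads
$$J_0(|x-x'|)=\sum_{j\in\mathbb Z}u_j(x)\overline{u_j(x')},\qquad u_j=J_j(r)e^{ij\theta}.$$
For $r\le1$, the power series shows that $|J_j(r)|$ lies between $1/2$ and $1$ times $(r/2)^{|j|}/|j|!$.

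The $u_j$ are orthogonal on the disc of radius $1/2$, with squared norms at least $\exp(-C(|j|+1)\log(|j|+2))$. The compression of the covariance operator to the product of $m$ such discs therefore has at least $c(N/L)^m$ eigenvalues above $\tau$. The min–max principle gives the first claim.

Each $u_j$ solves $\Delta u+u=0$. On the unit square, the Dirichlet problem for this equation is uniquely solvable, since $1<2\pi^2$. Its solution operator $P$, from $L^2$ of the boundary to $L^2$ of the square, is a sum of four operators, one for each side. In coordinates on $[0,1]^2$, each has the form
$$\sqrt2\sin(j\pi x)\longmapsto\sqrt2\sin(j\pi x)\frac{\sinh(\kappa_jy)}{\sinh\kappa_j},\qquad\kappa_j=\sqrt{j^2\pi^2-1}.$$
These images are orthogonal and have squared norms at most $1/j$. With $p=1+1/L$, the Schatten norms thus satisfy $\|P\|_{2p}^2\le CL$ and $\|P^{\otimes m}\|_{2p}^2\le CL^m$.

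Let $U$ be spanned by the products $u_{j_1}\otimes\dots\otimes u_{j_m}$ with all $|j_i|\le N$. Let $\xi_0$ be the uniform probability measure on the product of the boundaries of the $m$ squares. The operator $P^{\otimes m}$ recovers each element of $U$ from its values on that product. By Hölder's inequality, the identity map $(U,L^2(\xi_0))\to L^2(Q)$ has squared Hilbert–Schmidt norm at most
$$C(\dim U)^{1-1/p}L^m\le CL^m.\tag{5}$$

Carathéodory's theorem gives a probability measure $\sum_iw_i\delta_{x_i}$ with at most $(\dim U)^2+1$ atoms that induces the same norm on $U$ as $\xi_0$. For large $T$ we can choose integers $s_i\ge Tw_i/2$ summing to $T$. Then (5) holds for the resulting $\xi$, with the constant doubled.

Truncating the addition formula gives $Z=Z_1+Z_2$, with $Z_1\in U$ and $\operatorname{Var}Z_2(x)\le\tau^2$ on $Q$. The least squares estimator in $U$ reproduces $Z_1$. The averaged noise has covariance $\tau I$ in $L^2(\xi)$, so it contributes at most $C\tau L^m$ to the error. The term $Z_2$ contributes at most $C\tau^2L^m$. The BLUP does at least as well as this estimator. ∎

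**Example 2 (A non-stationary kernel).** Without stationarity, the power of $\tau$ can improve even for $d=1$. Fix $\epsilon>0$ and take disjoint intervals $I_j\subset Q$ with lengths proportional to $j^{-2-\epsilon}$. Let $\phi_j$ be the tent function of height $j^{-\epsilon/2}$ on $I_j$.

The kernel $\sum_j\phi_j(x)\phi_j(x')$ is continuous and has $\lambda_j\asymp j^{-2-2\epsilon}$. Hence $\mathrm{IMSE}_\infty\asymp\tau^{1-1/(2+2\epsilon)}$. Now choose probabilities $w_j\propto|I_j|^{1/2}$ and make $\lfloor Tw_j\rfloor$ runs at the midpoint of $I_j$. The error is at most
$$2\tau\sum_j\frac{|I_j|}{w_j}+\sum_{j:\,Tw_j<1}\lambda_j=O(1/T).$$

## 6 Applications of the lower bounds

The value $\mathrm{IMSE}_\infty$ is a limit with fractional replications. The next proposition concerns an actual design with one run per site.

**Proposition 1.** *Let $k$ be continuous and stationary with $k(0)\le1$. The expected IMSE of $T$ independent uniform sites is at most $(1+\sigma_\varepsilon^{-2})N^mL^{C_d}\inf_\xi\mathrm{IMSE}(\xi)$ for $\tau\le\tau_d$. If $d=1$, it is at most $C(1+\sigma_\varepsilon^{-2})\inf_\xi\mathrm{IMSE}(\xi)$ for every $T$.*

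*Proof.* We use a known leave-one-out argument (Mourtada and Rosasco, 2022). Draw $T+1$ sites, with covariance matrix $K$. Let $v\le1$ be the mean squared error at the last site given observations at the others. Then $v/(v+\sigma_\varepsilon^2)$ is the last diagonal entry of $K(K+\sigma_\varepsilon^2)^{-1}$. The trace of this matrix is a concave function of the empirical covariance operator. Exchangeability and Jensen's inequality give
$$\mathbb Ev\le(1+\sigma_\varepsilon^2)\sum_p\frac{\lambda_p}{(T+1)\lambda_p+\sigma_\varepsilon^2}\le(1+\sigma_\varepsilon^{-2})\,\mathrm{IMSE}_\infty.$$
Theorems 1 and 2 complete the proof. ∎

**Remark 1.** The lower bounds also cover sequential designs with $T$ runs, since the posterior covariance depends only on the sites finally used.

**Remark 2.** Suppose the noise variance varies in space between $\sigma_\varepsilon^2/a$ and $\sigma_\varepsilon^2$. The error increases with the noise, and dividing $\tau$ by $a$ divides $\mathrm{IMSE}_\infty$ by at most $a$. The lower bounds therefore hold for every allocation, with constants depending also on $a$.

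## 7 Conclusion

For stationary kernels on the cube, with uniform averaging and constant noise variance, the formula of Le Gratiet and Garnier gives the error of the best design up to logarithmic factors. The largest gain is bounded in dimension one. It has logarithmic exponent one in dimensions two and three, two in dimensions four and five, and so on. We have not determined the exact power of $\log\log(1/\tau)$ for $d\ge2$, nor the best constant for $d=1$.

## A Proof of the main theorem

Throughout, $\tau$ is sufficiently small in terms of $d$. A *dyadic cube* is a frequency set $b=t(j+[0,1)^d)$, where $j\in\mathbb Z^d$, $t\in\{1,2,4,\dots\}$ and $t\le N$. Its center is $\omega_b$.

### A.1 Proof of Theorem 1: reduction and notation

For the unit cubes with $S(b)>0$, apply (2) with
$$f_b=\frac1{S(b)}\int_be^{i\omega\cdot x}dS(\omega),\qquad g_b=e^{i\omega_b\cdot x}.$$
Here $\beta=(2\pi)^d$, $\|f_b\|_k^2=1/S(b)$, $|f_b|\le1$ and $\langle f_b,g_b\rangle\ge c$. Therefore
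$$\mathrm{IMSE}(\xi)\ge c\sum_{b\text{ of side }1}\min(S(b),\tau)\ge c\tau k(0).\tag{6}$$

By Richter's theorem (1957), the integrals of $j$ real integrable functions against a positive measure are reproduced by a positive measure with at most $j$ atoms. On each unit cube, replace $S$ in this way by an atomic measure with the same moments of degree at most $\lceil N\rceil$.

Taylor's formula shows that $k$ changes by at most $\tau^3k(0)$ on $[-1,1]^d$. For either kernel, the minimizer in (1) has $\int|a|^2d\xi\le1/\tau$. Hence every IMSE, including $\mathrm{IMSE}(\mu)$, changes by at most $4\tau^2k(0)$. This is negligible by (6). We may thus assume that each dyadic cube contains at most $N^{3d}$ atoms.

Fix a cube $b$ of side $t$ with $S(b)>0$, and translate its frequencies by $-\omega_b$. Its atoms form a set $\Omega\subset[-t/2,t/2]^d$. Let $V$ be the corresponding space of exponential sums, with the norm $\|\cdot\|_k$. Translations preserve both $V$ and this norm. Define
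$$R=tL^{d+2},\qquad A(f)=\sum_{\alpha\in\mathbb N^d}R^{-2|\alpha|}|\partial^\alpha f(0)|^2.$$
We have $A(f)\le2^d\|f\|_k^2$ and $A(\partial_jf)\le R^2A(f)$. Exponentiating the derivatives gives
$$A(f(\cdot+x))\le e^{2R|x|_1}A(f),\qquad\sup_Q|f|^2\le e^{dR}A(f).\tag{7}$$
For $\ell\ge R$, let $f_n$ be the Taylor polynomial of $f$ at $0$ of degree $n=\lceil C\ell\rceil$, with $C$ large. Then
$$\sup_Q|f-f_n|\le A(f)^{1/2}\sum_{j>n}\frac{(dR)^j}{j!}\le\tfrac12e^{-\ell/2}A(f)^{1/2}.\tag{8}$$

For Hermitian forms $F\ge0$ and $G>0$, write $\operatorname{tr}(F/G)=\sum_iF(f_i)$, where $(f_i)$ is a $G$-orthonormal basis. This trace decreases when $G$ increases. If $F\le G$, restriction to a subspace of codimension $j$ lowers it by at most $j$. Set
$$P_\ell(f)=\tau\|f\|_k^2+e^{-\ell}A(f),\qquad G_\ell=P_\ell+\|\cdot\|^2,\qquad h(\ell)=\operatorname{tr}(\|\cdot\|^2/G_\ell).$$
The function $h$ is nondecreasing, and $h(\infty)=\mathcal D(b)$. We put $h_b=h(R)$, and $h_b=0$ if $S(b)=0$.

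### A.2 Proof of Theorem 1: the lower bound at one scale

**Lemma 1.** *If $h_b\ge1$, there are $\ell\ge R$ and a subspace $W\subset V$ with $\dim W\le L^Ct^d$ such that the trace of $\|\cdot\|^2/G_\ell$ on $W$ is at least $h_b/2$ and*
$$\|\partial^\alpha f\|^2\le L^Ct^{2|\alpha|}G_\ell(f)\qquad(f\in W,\ \alpha\in\{0,1\}^d).$$

*Proof.* For $\ell\ge R$ we have $1\le h(\ell)\le N^{3d}$. Hence some $\ell\in[R,CLR]$ satisfies $h(\ell+2R)\le2h(\ell)$. Write $G=G_\ell$ and $h=h(\ell)$.

First we bound the boundary traces. The translation argument is adapted from leverage score estimates such as those of Avron et al. (2019). Let $B_y(f)$ be the integral of $|f|^2$ over $Q\cap\{x_1=y\}$, and let $I_y=\int_{-1/2}^yB_u\,du$. For $|y|\le\frac12$ and $g=f(\cdot+(\frac12-y)e_1)$, (7) gives
$$B_{1/2}(f)=B_y(g),\qquad G(f)\ge P_{\ell+2R}(g)+I_y(g).$$
Consequently
$$\operatorname{tr}(B_{1/2}/G)\le\operatorname{tr}\big(B_y/(P_{\ell+2R}+I_y)\big)=\frac d{dy}\log\det(P_{\ell+2R}+I_y).$$
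Let $\nu_i\le e^{\ell+(d+2)R}$ be the eigenvalues of $\|\cdot\|^2$ relative to $P_{\ell+2R}$. Integration in $y$ yields
$$\operatorname{tr}(B_{1/2}/G)\le\sum_i\log(1+\nu_i)\le C\ell\sum_i\frac{\nu_i}{1+\nu_i}\le CLRh.$$
The same bound holds for every face of $Q$.

Second, let $X$ be the operator $\partial_1$ on $(V,G)$. Since $\partial_1$ is skew-adjoint for $\|\cdot\|_k$,
$$2\operatorname{Re}G(Xf,f)=B_{1/2}(f)-B_{-1/2}(f)+2e^{-\ell}\operatorname{Re}A(\partial_1f,f).$$
Thus $X+X^*=H_1+H_2$, where $H_1$ has trace norm at most $CLRh$ and $H_2$ has operator norm at most $2R$.

We recover $X$ from $X+X^*$ as in Matsaev's theory of Volterra operators. In a Schur basis, $X$ is upper triangular with diagonal entries of modulus at most $t$. Its strictly upper triangular part is that of $H_1+H_2$.

Taking this part multiplies either norm by at most $\lceil\log_2\dim V\rceil\le CL$ (see Kwapień and Pełczyński, 1970). Indeed, group the entries by the first binary digit at which their two indices differ. Each group is obtained by a block-diagonal compression followed by multiplication by two projections.

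Hence $X=X_1+X_2$, where $X_1$ has trace norm at most $CL^2Rh$ and $X_2$ has operator norm at most $CLR$. Discarding the largest singular directions of $X_1$ leaves a subspace $W_1$ of codimension at most $h/(4d2^d)$ on which
$$G(\partial_1f)\le(CL^2R)^2G(f).$$
Define $W_2,\dots,W_d$ in the same way.

Finally, by (8), any $G$-orthonormal basis $(g_i)$ of $\{f\in V:f_n=0\}$ satisfies $\sum_i|g_i(x)|^2\le1/4$ on $Q$. The $G$-orthogonal complement $V_1$ of this space has dimension at most $(n+1)^d\le L^Ct^d$, and carries trace at least $h-1/4$. Take
$$W=\{f\in V_1:\ \partial^\alpha f\in W_j\text{ for all }j\text{ and all }\alpha\in\{0,1\}^d\}.$$
Its codimension in $V_1$ is at most $h/4$, so it carries trace at least $h/2$. The derivative bounds follow by iteration. ∎

**Lemma 2.** *For every dyadic $t\le N$ and every $\xi$,*
$$\tau\sum_{b\text{ of side }t,\ h_b\ge1}\frac{h_b^2}{t^d}\le L^C\,\mathrm{IMSE}(\xi).$$

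*Proof.* For each such $b$, take a $G_\ell$-orthonormal basis $(f_{b,j})_j$ of the space in Lemma 1. Divide $Q$ into cubes $Q'$ of side $1/t$. The one-dimensional Sobolev inequality, applied in each variable, gives
$$\sup_{Q'}|f|^2\le C\sum_{\alpha\in\{0,1\}^d}t^{d-2|\alpha|}\int_{Q'}|\partial^\alpha f|^2.\tag{9}$$
It follows that $\sum_j|f_{b,j}(x)|^2\le L^Ct^d$ on $Q$.

For any finite family of smooth functions $f_b$, apply (9) to $y\mapsto\sum_be^{i\omega_b\cdot x}f_b(y)$ at $y=x$, and integrate over $x\in Q'$. The exponentials are orthogonal on a cube of side $2\pi/t$ containing $Q'$. Summing over $Q'$, we get
$$\Big\|\sum_be^{i\omega_b\cdot x}f_b\Big\|^2\le C\sum_b\sum_{\alpha\in\{0,1\}^d}t^{-2|\alpha|}\|\partial^\alpha f_b\|^2.$$
We can therefore use the functions $e^{i\omega_b\cdot x}f_{b,j}\in\mathcal H$ for both families in (2), with $\beta=L^C$. Since $\tau\|f_{b,j}\|_k^2\le1$, the Cauchy–Schwarz inequality shows that $b$ contributes at least
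$$\tau\,\frac{\big(\sum_j\|f_{b,j}\|^2\big)^2}{\sum_j\big(1+\int|f_{b,j}|^2d\xi\big)}\ge\frac{\tau h_b^2}{L^Ct^d}.\qquad∎$$

### A.3 Proof of Theorem 1: growth of the effective dimension

**Lemma 3.** *If $h_b<t^{m+1}$, then $\mathcal D(b)\le2^{m+2}tN^m$.*

The proof is an approximate division argument, in the spirit of Weierstrass division and of Bishop's analytic polyhedra. It uses two classical facts.

**(F1)** The zero set of a nonzero polynomial of degree $D$ on $\mathbb C^{m+1}$ has $2m$-dimensional volume at most $CD$ in a fixed ball. It has volume at least $c\delta^{2m}$ in each ball of radius $\delta$ centered on it (Lelong's bound; see Chirka, 1989). By a packing argument, its $\delta$-neighborhood has volume at most $CD\delta^2$ in a fixed ball, for $\delta\le1$.

**(F2)** Let $z$ lie inside a sphere $\Sigma\subset\mathbb C^d$. Let $F$ be holomorphic inside $\Sigma$ and continuous up to it. Let $\eta:\Sigma\to\mathbb C^d$ be smooth, with $\sum_j\eta_j(\zeta)(\zeta_j-z_j)\ne0$ on $\Sigma$. The Cauchy–Fantappiè formula (Range, 1986, Chapter IV) states that, for a dimensional constant $c_d$,
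$$F(z)=c_d\int_\Sigma\frac{F(\zeta)\,\Lambda(\eta)}{\big(\sum_j\eta_j(\zeta)(\zeta_j-z_j)\big)^d},\qquad\Lambda(\eta)=\sum_j(-1)^{j-1}\eta_j\bigwedge_{i\ne j}d\eta_i\wedge d\zeta_1\wedge\dots\wedge d\zeta_d.$$

*Proof of Lemma 3.* Use the variable $z=2\omega/R$, so that $|z_j|\le L^{-d-2}$ on $\Omega$. Let $\mathbb B$ be the closed unit ball of $\mathbb C^d$. Let $\mathcal A$ be the space of functions continuous on $\mathbb B$ and holomorphic inside, with the supremum norm $\|\cdot\|_\infty$. Write $\|\cdot\|_S$ for the $L^2(S)$ norm on $\Omega$.

The symbol $\Theta$ denotes a bound of the form $\exp(CtL^2)$, which may change from line to line. Since $R\ge tL^3$, we have $\Theta e^{-R/2}\to0$ as $\tau\to0$, uniformly in $t$.

For $f=\int\varphi e^{i\omega\cdot x}dS\in V$ and a function $F$ on $\Omega$, put $[F,f]=\int F\varphi\,dS$. Then
$$|[z^\alpha,f]|=(2/R)^{|\alpha|}|\partial^\alpha f(0)|,\qquad A(f)=\sum_\alpha\big|[(z/2)^\alpha,f]\big|^2.\tag{10}$$

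*Step 1: decomposition of polynomials.* Let $C_0=C_0(d)$ be a constant, fixed in Step 3. We construct a space $E$ of functions on $\Omega$, with $\dim E<2t^{m+1}$, such that every polynomial $p$ of degree at most $C_0tL$ can be written on $\Omega$ as
$$p=v+r+u,\qquad v\in E,\quad\|r\|_\infty\le\Theta e^{-R/2}\|p\|_\infty,\quad\|u\|_S\le\Theta\sqrt\tau\,\|p\|_\infty.\tag{11}$$
Here $r\in\mathcal A$, and the three terms depend linearly on $p$. It then follows that $\|v\|_S\le\Theta\|p\|_\infty$.

At most $2h_b$ eigenvalues of $\|\cdot\|^2$ relative to $P_R$ exceed $1$. Thus $\|f\|^2\le P_R(f)$ on a subspace $V_0$ of codimension at most $2h_b$. Let $E$ be its annihilator under $[\cdot,\cdot]$.

For $f\in V_0$, (8) gives $\|f_n\|\le2P_R(f)^{1/2}$, where $C_0tL\le n=\lceil CR\rceil\le N^2$. The Markov and Nikolskii inequalities yield, for $|\alpha|\le C_0tL$,
$$|\partial^\alpha f(0)|=|\partial^\alpha f_n(0)|\le(2n^2)^{|\alpha|}(n+1)^d\|f_n\|\le\Theta P_R(f)^{1/2}.$$
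Extend the functional $[z^\alpha,\cdot]$ from $V_0$ to $V$ with this bound. By (10) and the Riesz theorem, the extension has the form $[r+u,\cdot]$, where
$$r=\sum_\gamma r_\gamma(z/2)^\gamma,\qquad\|(r_\gamma)\|_{\ell^2}\le\Theta e^{-R/2},\qquad\|u\|_S\le\Theta\sqrt\tau.$$
Since $\|r\|_\infty\le C\|(r_\gamma)\|_{\ell^2}$, this proves (11) for monomials. The general case follows by linearity and Cauchy's estimates for the coefficients of $p$.

*Step 2: a polynomial map that is large on a sphere.* Set
$$\delta=N^{-2d-2},\qquad M=\lceil C_1L\rceil,\qquad\rho=M^{-d},$$
where $C_1=C_1(d)$ is large enough that $\delta^{d-1}(7/4)^{M-d+1}\ge N$. Consider the linear forms
$$y_l(z)=\sum_{j=1}^d(l/M)^{j-1}z_j,\qquad1\le l\le M.$$
On $\Omega$ we have $|y_l|\le\rho/8$. Any $d$ of these forms give a Vandermonde matrix whose inverse has norm at most $CM^{d-1}$. Hence, if $|\zeta|\ge1/2$, at most $d-1$ of them satisfy $|y_l(\zeta)|<\rho$.

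For $\mathbf l\in\{1,\dots,M\}^m$ and $1\le j\le d$, let
$$\pi_{\mathbf lj}(z)=(y_{l_1}(z),\dots,y_{l_m}(z),z_j).$$
If $m=0$, the only $\mathbf l$ is the empty tuple. These maps send $\mathbb B$ into the closed polydisc $\Delta\subset\mathbb C^{m+1}$ of radius $d$.

The polynomials on $\mathbb C^{m+1}$ of degree less than $2t$ in each variable form a space of dimension $(2t)^{m+1}>\dim E$. We can therefore choose one, $q_{\mathbf lj}$, with $\max_\Delta|q_{\mathbf lj}|=1$, such that
$$p_{\mathbf lj}=N\delta^{-4dt}\,q_{\mathbf lj}\circ\pi_{\mathbf lj}$$
has $v=0$ in (11). The total degree of $q_{\mathbf lj}$ is at most $2dt$.

Suppose $w\in\Delta$ is at distance at least $\delta$ from the zeros of $q_{\mathbf lj}$. Factor this polynomial on a complex line joining $w$ to a point of $\Delta$ where its modulus is $1$. We obtain $|q_{\mathbf lj}(w)|\ge(1+C/\delta)^{-2dt}\ge\delta^{4dt}$. Thus, for $\zeta\in\mathbb B$,
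$$|p_{\mathbf lj}(\zeta)|<N\quad\Longrightarrow\quad\operatorname{dist}\big(\pi_{\mathbf lj}(\zeta),\{q_{\mathbf lj}=0\}\big)<\delta.\tag{12}$$

Let $Y_{\mathbf lj}$ be the part of $2\Delta$ within $(d+1)\delta$ of this zero set. By (F1), its volume is at most $Ct\delta^2$. By Fubini's theorem, there is $a\in\mathbb C^m$ with $|a_i|\le\rho/8$ such that all the slices
$$Y_{\mathbf lj}(a)=\{w\in\mathbb C:(a,w)\in Y_{\mathbf lj}\}$$
have area at most $CM^m\rho^{-2m}t\delta^2\le N^2\delta^2$.

Call $\zeta\in\mathbb B$ *bad* if, for some $\mathbf l$, we have $|y_{l_i}(\zeta)-a_i|\le\delta$ for all $i$ and $|p_{\mathbf lj}(\zeta)|<N$ for all $j$. By (12), the $\delta$-ball around such a point lies in $\prod_jY_{\mathbf lj}(a)$. The $\delta$-neighborhood of the bad set therefore has volume at most $M^m(N\delta)^{2d}$. So the bad set is covered by $CM^mN^{2d}$ balls of radius $2\delta$.

The moduli of the bad points thus occupy a set of length at most $CM^mN^{-2}<1/2$. Choose a sphere $\Sigma$ centered at $0$, of radius in $[1/2,1]$, with no bad point. Define
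$$\psi_i(z)=\prod_{l=1}^M\frac{2(y_l(z)-a_i)}{\rho},\qquad1\le i\le m.$$
Then $|\psi_i|\le2^{-M}\le1/e$ on $\Omega$, and $\|\psi_i\|_\infty\le\exp(CL^2)$.

Let $\zeta\in\Sigma$. If some $i$ satisfies $|y_l(\zeta)-a_i|>\delta$ for all $l$, then
$$|\psi_i(\zeta)|\ge\delta^{d-1}(7/4)^{M-d+1}\ge N.$$
Otherwise some $|p_{\mathbf lj}(\zeta)|$ is at least $N$, because $\zeta$ is not bad.

Let $\Gamma=(\psi,\mathbf p)$ collect all the $\psi_i$ and $p_{\mathbf lj}$. It has $\kappa=m+dM^m$ components, of degree at most $\max(M,2dt)$ and supremum norm at most $\Theta$. We have proved that
$$|\Gamma|\ge N\ge8\sqrt\kappa\qquad\text{on }\Sigma.\tag{13}$$

*Step 3: one division.* Divided differences give
$$\Gamma_i(\zeta)-\Gamma_i(z)=\sum_j\Gamma_{ij}(\zeta,z)(\zeta_j-z_j),$$
where the $\Gamma_{ij}$ are polynomials of degree at most $CtL$ with coefficients bounded by $\Theta$. Put $\eta_j=\sum_i\overline{\Gamma_i(\zeta)}\,\Gamma_{ij}(\zeta,z)$. For $F\in\mathcal A$ with $\|F\|_\infty\le1$, define
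$$\Phi(z,w)=c_d\int_\Sigma\frac{F(\zeta)\,\Lambda(\eta)}{\big(|\Gamma(\zeta)|^2-\sum_i\overline{\Gamma_i(\zeta)}\,w_i\big)^d},$$
with differentials taken in $\zeta$.

By (13), the denominator has modulus at least $1$ when all $|w_i|\le4$. Thus $\Phi$ is holomorphic in $w$ on this polydisc, polynomial of degree at most $CtL$ in $z$, and bounded by $\Theta$ for $z\in\mathbb B$. By (F2), $F(z)=\Phi(z,\Gamma(z))$ at each $z\in\Omega$ where all $|\Gamma_i(z)|\le4$.

By the choice of $\mathbf p$, we have $\mathbf p=\mathbf r+\mathbf u$ on $\Omega$, with $\|\mathbf r\|_\infty\le\Theta e^{-R/2}\le1$ and $\|\mathbf u\|_S\le\Theta\sqrt\tau$. Hence
$$|F(z)-\Phi(z,\psi(z),\mathbf r(z))|\le\Theta|\mathbf u(z)|\qquad(z\in\Omega).\tag{14}$$
Where $|\mathbf u|\le1$, this follows from the representation of $F$ and Cauchy's estimates in $w$. Elsewhere it holds because both terms on the left are bounded by $\Theta$.

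Expand $\Phi$ in its first $m$ variables $w'$:
$$\Phi(z,w',w'')=\sum_{\gamma\in\mathbb N^m}(w')^\gamma\,\Phi_\gamma(z,w''),\qquad|\Phi_\gamma|\le\Theta4^{-|\gamma|}.$$
The difference $\Phi_\gamma(z,\mathbf r(z))-\Phi_\gamma(z,0)$ belongs to $\mathcal A$ and has norm at most $\Theta e^{-R/2}4^{-|\gamma|}$.

Write $\gamma=t\gamma'+\gamma''$ with $0\le\gamma_i''<t$, so that $\|\psi^{\gamma''}\|_\infty\le\Theta$. The polynomial $\psi^{\gamma''}\Phi_\gamma(\cdot,0)$ has degree at most $CtL$, with $C$ independent of $C_0$. We fix $C_0$ larger than this constant and apply (11) to each of these polynomials. Grouping the terms by $\gamma'$ and using (14), we obtain on $\Omega$
$$F=\sum_{\gamma\in\mathbb N^m}\psi^{t\gamma}(v_\gamma+F_\gamma)+u,\tag{15}$$
where $v_\gamma\in E$, $F_\gamma\in\mathcal A$ and
$$\sum_\gamma\|v_\gamma\|_S\le\Theta,\qquad\sum_\gamma\|F_\gamma\|_\infty\le\Theta e^{-R/2}\le\tfrac12,\qquad\|u\|_S\le\Theta\sqrt\tau.$$

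*Step 4: iteration.* Apply (15) to each $F_\gamma$ and repeat. Since $|\psi_i|\le1$ on $\Omega$, the remainders decrease geometrically. In the limit, with new $v_\gamma\in E$ and $u$,
$$F=\sum_\gamma\psi^{t\gamma}v_\gamma+u,\qquad\sum_\gamma\|v_\gamma\|_S\le2\Theta,\qquad\|u\|_S\le2\Theta\sqrt\tau.$$
If $t|\gamma|\ge N$, then $|\psi^{t\gamma}|\le\tau$ on $\Omega$. Hence $F$ is within $\Theta\sqrt\tau$, in $L^2(S)$, of the space
$$E'=\sum_{t|\gamma|<N}\psi^{t\gamma}E,\qquad\dim E'\le2t^{m+1}(2N/t)^m.$$
This space does not depend on $F$.

If $f\in V$ annihilates $E'$, then $|[F,f]|\le\Theta\sqrt\tau\,\|F\|_\infty\|f\|_k$ for all $F\in\mathcal A$. Take $F=\sum_\alpha r_\alpha(z/2)^\alpha$ with $\|(r_\alpha)\|_{\ell^2}\le1$. By (10),
$$A(f)\le\Theta\tau\|f\|_k^2\le e^R\tau\|f\|_k^2.$$
So $G_R\le2G_\infty$ on a subspace of codimension $\dim E'$. We conclude that
$$\mathcal D(b)\le\dim E'+2h_b\le2^{m+2}tN^m.\qquad∎$$

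### A.4 Proof of Theorem 1: summation over the scales

Call a dyadic cube of side $t$ *rich* if $\mathcal D(b)>2^{m+2}tN^m$. By Lemma 3, a rich cube has $h_b\ge t^{m+1}\ge1$. We claim that every rich cube which is maximal under inclusion satisfies
$$\mathcal D(b)\le CN^m\,h_b^2/t^d.\tag{16}$$

If $t\le N/2$, its parent is not rich, so $\mathcal D(b)\le2^{m+3}tN^m$. Also $h_b^2/t^d\ge t^{2m+2-d}\ge t$, which gives (16).

If $t>N/2$, then $e^{-R}A\le\tau\|\cdot\|_k^2$, so $h_b\ge\mathcal D(b)/2$. Since $d-m-1\le m$,
$$h_b^2/t^d\ge\tfrac12\mathcal D(b)\,t^{m+1-d}\ge\tfrac12\mathcal D(b)N^{-m},$$
and (16) holds again.

The maximal rich cubes are disjoint. Their complement is a union of unit cubes that are not rich. Each of these satisfies
$$\tau\mathcal D(b)\le\min\big(S(b),2^{m+2}\tau N^m\big)\le2^{m+2}N^m\min(S(b),\tau).$$
There are at most $CL$ dyadic scales. Subadditivity, (16), Lemma 2 and (6) now give
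$$\mathrm{IMSE}_\infty=\tau\mathcal D(\mathbb R^d)\le N^mL^{C}\,\mathrm{IMSE}(\xi).\qquad∎$$

## References

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. (2019). A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*. arXiv:1812.08723.

Chardon, G., Cohen, A., and Daudet, L. (2013). Sampling and reconstruction of solutions to the Helmholtz equation. arXiv:1301.0237.

Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.

Janz, D., Akhavan, A., and Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34.

Le Gratiet, L. and Garnier, J. (2012). Regularity dependence of the rate of convergence of the learning curve for Gaussian process regression. arXiv:1210.2879.

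Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360.

Opper, M. and Vivarelli, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. *Advances in Neural Information Processing Systems*, 11.

Plaskota, L. (1996). *Noisy Information and Computational Complexity*. Cambridge University Press.

Range, R. M. (1986). *Holomorphic Functions and Integral Representations in Several Complex Variables*. Springer.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der Deutschen Gesellschaft für Versicherungsmathematik*, 3.

Ritter, K. (1996). Almost optimal differentiation using noisy data. *Journal of Approximation Theory*, 86.

Ritter, K. (2000). *Average-Case Analysis of Numerical Problems*. Springer.
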